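# Sharp Bounds for the Nyström Method under Power Law Decay, with Application to Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two analyses of the Nyström method with $m$ uniformly sampled columns, one based on a matrix moment inequality and one on an uncertainty principle. Let the $N\times N$ kernel matrix have eigenvalues $\lambda_k\le cNk^{-p}$ with $p>1$. If the normalized eigenvectors have only a bounded $q$-th moment, we show that the spectral norm error is $O(N/m^{p(1-2/q)})$, with no logarithmic factor. This rate is optimal whenever its exponent exceeds one. If the eigenvectors have coherence at most $\mu$, we show that the worst-case expected error is exactly $(p+1+o(1))\,cN(\mu^2\ln m/m)^p$. The same formula, with $\ln(m/j)$ in place of $\ln m$, holds for the $j$-th eigenvalue of the error matrix whenever $j=o(m)$. We apply these results to bound the number of support vectors of a kernel classifier.

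## 1 Introduction

The Nyström method speeds up kernel algorithms by reconstructing a kernel matrix $K\in\mathbb R^{N\times N}$ from $m$ of its columns (Williams and Seeger, 2001). Its quality is commonly measured by the spectral norm of the residual $R$, the difference between $K$ and the reconstruction. Drineas and Mahoney (2005) gave a bound with an additive term $O(N/\sqrt m)$, and Gittens (2011) gave a relative bound with a factor $O(N/m)$. We first review what is known for skewed spectra.

Suppose the eigenvalues follow a $p$-power law,
$$\lambda_k\le cNk^{-p},\qquad k=1,\dots,N,\quad p>1, \tag{1}$$
and the eigenvector matrix has small coherence $\mu$. The main theorem of Jin et al. (2011) states that uniform sampling then gives $\|R\|_2\le\widetilde O(N/m^{p-1})$ with high probability. They also state a lower bound $\Omega(N/m^p)$ and point out the gap.

Later analyses use ridge leverage scores (Bach, 2013; Alaoui and Mahoney, 2015; Rudi et al., 2015; Musco and Musco, 2017). They lead to the best bound we know of for this problem,
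$$\|R\|_2\le A_p\,cN\left(\frac{\mu^2\ln m}{m}\right)^p. \tag{2}$$
The same order appears in sampling recovery (Krieg and Ullrich, 2021; Kämmerer et al., 2021), where the logarithm is known to be unavoidable for independent samples (see Sonnleitner and Ullrich, 2023).

For uniform sampling these analyses depend on the *largest* leverage score, which has two drawbacks. First, a single large eigenvector entry spoils (2), and the coherence-free alternative is only $O(N\ln m/m)$, however large $p$ is. Second, the largest leverage score does not determine the error. Theorem 3 of Musco and Musco (2017), for example, gives $A_p\approx(16\pi/(p\sin(\pi/p)))^p$. This is about $630$ at $p=2$, grows exponentially in $p$, and diverges as $p\to1$.

We address both drawbacks. We first replace $\mu$ by a $q$-th moment of the eigenvector entries and prove the rate $N/m^{p(1-2/q)}$, with a matching lower bound. For $q>2p$ this is polynomially better than the theorem of Jin et al., under a weaker assumption. We then return to their exact assumptions and close the gap completely:
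$$\sup_K\frac{\mathrm E\|R\|_2}{N}=(p+1+o(1))\,c\left(\frac{\mu^2\ln m}{m}\right)^p. \tag{3}$$
The upper bound comes from a result for arbitrary spectra. Up to a small tail term, the error is at most the *harmonic mean* of the leading $k$ eigenvalues once $m$ exceeds $(1+o(1))\mu^2k\ln k$. To prove it we develop a lower tail inequality for random matrices whose exponent is that of a single direction. Finally, we apply the bounds to kernel classification.

## 2 Notations and Background

Let $K=[\kappa(\mathbf x_i,\mathbf x_j)]_{N\times N}$ be positive semidefinite of rank $r$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and a chosen orthonormal eigenvector matrix $V$. Let $K_b$ consist of $m\le N$ sampled columns, and let $\widehat K$ be the corresponding $m\times m$ submatrix. The residual is
$$R=K-K_b\widehat K^\dagger K_b^\top,$$
and $\lambda_j(R)$ is its $j$-th largest eigenvalue.

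We consider only uniform sampling. Columns selected with knowledge of $K$ can achieve $O(N/m^p)$ (Dolbeault et al., 2023; Chkifa et al., 2026), and Epperly (2026) gives recent bounds for adaptive sampling. Adding a column decreases $R$ in the semidefinite order. Moreover, the distinct elements of a sample drawn with replacement can be completed to a uniform $m$-subset. We therefore prove upper bounds with replacement and lower bounds without replacement, and all results hold in both models.

Put $\sigma_l=\lambda_l/N$ and $\phi_l(i)=\sqrt N\,V_{i,l}$. Means, inner products and $L_q$ norms of functions on $[N]$ refer to the uniform probability measure, so the $\phi_l$ are orthonormal. We write $\mu$ and $\mu_q$ for upper bounds on the coherence and on its moment version:
$$\max_{l\le N}\|\phi_l\|_{L_\infty}\le\mu,\qquad \max_{l\le r}\|\phi_l\|_{L_q}\le\mu_q .$$
The harmonic mean of the leading normalized eigenvalues is
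$$h_k=\Big(\frac1k\sum_{l\le k}\sigma_l^{-1}\Big)^{-1},$$
with $h_k=0$ if $k>r$.

Given $\lambda>0$ and a uniform index $i\in[N]$, define
$$\psi=\Big(\sqrt{\tfrac{\sigma_l}{\sigma_l+\lambda}}\;\phi_l(i)\Big)_{l\le r},\qquad \Gamma=\mathrm E\,\psi\psi^\top=\mathrm{diag}\Big(\frac{\sigma_l}{\sigma_l+\lambda}\Big)\preceq I,\qquad d=d(\lambda)=\mathrm{tr}\,\Gamma .$$
Thus $\|\psi\|^2/N$ is a ridge leverage score and $d$ is the effective dimension. The sampled indices give independent copies $\psi_1,\dots,\psi_m$ of $\psi$. We have $\|\psi\|^2\le\mu^2d$, and under (1),
$$d(\lambda)\le\int_0^\infty\min\{1,cx^{-p}/\lambda\}\,dx=\frac{p}{p-1}\Big(\frac c\lambda\Big)^{1/p}. \tag{4}$$
Constants $C,C_0$ are absolute, and letter subscripts indicate dependence on parameters. Proofs not given in the text are in the appendix.

## 3 Approximation Error of the Nyström Method

We study the counting function
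$$\nu(\lambda)=\#\{j:\lambda_j(R)>N\lambda\}.$$
By Markov's inequality, $\Pr(\lambda_j(R)>N\lambda)\le\mathrm E\,\nu(\lambda)/j$. We begin by relating $\nu$ to directions that the sample misses, using the standard projection form of the residual.

**Proposition 1.** *There is a subspace of $\mathbb R^r$ of dimension $\nu(\lambda)$ in which every unit vector $g$ satisfies $g^\top\Gamma g>1/2$ and $\langle g,\psi_t\rangle=0$ for all $t\le m$.*

*Proof.* Let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ and $Z=[\sqrt{\sigma_l}\,\phi_l(i)]_{r\times N}$, so that $K=Z^\top Z$ and $ZZ^\top=N\Sigma$. Let $Q$ project onto the orthogonal complement of the sampled columns of $Z$. Then $R=Z^\top QZ$ has the same nonzero eigenvalues as $NQ\Sigma Q$. Hence the range of $Q$ contains a subspace of dimension $\nu(\lambda)$ whose nonzero vectors $x$ satisfy $x^\top\Sigma x>\lambda\|x\|^2$. The vectors $g=(\Sigma+\lambda I)^{1/2}x$ are orthogonal to every $\psi_t$, and $g^\top(2\Gamma-I)g=x^\top(\Sigma-\lambda I)x>0$. ∎

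The next two subsections give two ways of bounding $\mathrm E\,\nu(\lambda)$. First we give a lower bound, which shows where the harmonic mean comes from.

**Theorem 2.** *Let $\mu\ge1$, let $k$ be the order of a Hadamard matrix, and let $\sigma_1\ge\dots\ge\sigma_k>0$. Let $N=nk$, where $n$ is a sufficiently large power of two. There are a kernel matrix of coherence at most $\mu$ with nonzero eigenvalues $N\sigma_1,\dots,N\sigma_k$, and $k$ disjoint sets of $\lceil n/\mu^2\rceil$ columns, such that every sample missing exactly $u\ge j$ of these sets has*
$$\lambda_j(R)\ge\Big(1-\frac{j-1}{u}\Big)Nh_k .$$

**Remark.** The error stays at least $Nh_k$ until the sample meets all $k$ sets, which takes about $\mu^2k\ln k$ draws. Theorem 10 shows that this coupon collector example is asymptotically the worst one.

### 3.1 Bound for $\nu(\lambda)$ using a Matrix Moment Inequality

In this subsection the eigenvectors may have large entries.

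**Theorem 3.** *For $2<q<\infty$ and every $\lambda>0$,*
$$\mathrm E\,\nu(\lambda)\le C_q\,m\left(\frac{\mu_q^2\,d(\lambda)}{m}\right)^{q/2}.$$
*In particular, under (1), with probability at least $1-\delta$,*
$$\|R\|_2\le C_{p,q}\,c\,\mu_q^{2p}\,\delta^{-2p/q}\,\frac{N}{m^{p(1-2/q)}} .$$

**Remark.** A bound on $\mu_q$ allows eigenvector entries $\phi_l(i)$ of order $N^{1/q}$, so (2) gives no rate that is uniform in $N$. For fixed $\delta$, Theorem 3 improves polynomially on the coherence-free bound $O(N\ln m/m)$ when $q>2p/(p-1)$, and on $\widetilde O(N/m^{p-1})$ when $q>2p$. Zhang et al. (2015) used the same moment assumption, together with matrix moment inequalities, for divide-and-conquer regression.

The exponent cannot be improved.

**Theorem 4.** *Fix $c>0$, $\mu_q>1$, and $p,q$ with $p(1-2/q)>1$. For all large $m$ there is a kernel matrix with $K_{i,i}\le1$, satisfying (1) and the moment bound $\mu_q$, for which $\|R\|_2=\Omega(N/m^{p(1-2/q)})$ with probability at least $1/2$.*

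To prove Theorem 3 we use the noncommutative Rosenthal inequality.

**Proposition 5** (Junge and Xu, 2008). *For $s\ge2$, independent, bounded, centered, symmetric random matrices $Z_t$ of any order satisfy*
$$\mathrm E\,\mathrm{tr}\Big|\sum_tZ_t\Big|^s\le C_s\Big[\mathrm{tr}\Big(\sum_t\mathrm EZ_t^2\Big)^{s/2}+\sum_t\mathrm E\,\mathrm{tr}|Z_t|^s\Big].$$

*Proof of Theorem 3.* Put $y=\|\psi\|^2/m$, $y_t=\|\psi_t\|^2/m$, $B=m\,\mathrm Ey^{q/2}$ and $s=\max(2,q-2)$. Minkowski's inequality in $L_{q/2}$ gives $B\le m(\mu_q^2d/m)^{q/2}$. Define
$$\Gamma'=\mathrm E[1_{y\le1}\psi\psi^\top],\qquad Z_t=\frac1m\big(\Gamma'-1_{y_t\le1}\psi_t\psi_t^\top\big).$$
Take an orthonormal basis of the subspace in Proposition 1. Each basis vector $g$ satisfies $g^\top(\Gamma-\Gamma')g>1/4$ or $g^\top(\sum_tZ_t)g>1/4$. Therefore
$$\nu(\lambda)\le4\,\mathrm{tr}(\Gamma-\Gamma')+4^s\,\mathrm{tr}\Big|\sum_tZ_t\Big|^s .$$
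We have $\mathrm{tr}(\Gamma-\Gamma')=m\,\mathrm E[y1_{y>1}]\le B$. Since $s\ge q/2$, we also have
$$\sum_t\mathrm E\,\mathrm{tr}|Z_t|^s\le2^sm\,\mathrm E[y^s1_{y\le1}]\le2^sB.$$

Next, $\sum_t\mathrm EZ_t^2\preceq M:=\mathrm E[y1_{y\le1}\psi\psi^\top]$. For a unit vector $v$ we have $\mathrm E\langle v,\psi\rangle^2\le1$, so Hölder's inequality gives
$$(v^\top Mv)^{s/2}\le\mathrm E\big[y^{s/2}1_{y\le1}\langle v,\psi\rangle^2\big].$$
Summing over an eigenbasis of $M$ and using $s/2+1\ge q/2$, we get $\mathrm{tr}\,M^{s/2}\le m\,\mathrm E[y^{s/2+1}1_{y\le1}]\le B$. Proposition 5 now gives the first claim. For the second, insert (4) and choose $\lambda$ so that the resulting bound equals $\delta$. ∎

### 3.2 Bound for $\nu(\lambda)$ using an Uncertainty Principle

We now return to bounded coherence. The following is our main result.

**Theorem 6.** *Assume (1). Let $j\in[N]$, $\delta\in(0,1]$ and $L=\ln\frac{m}{\mu^2j\delta}$. If $C\le L\le m/(C\mu^2)$, then with probability at least $1-\delta/L$,*
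$$\lambda_j(R)\le\left[p+1+C_p\Big(L^{-1/9}+\frac{\mu^2L}{m}\Big)\right]cN\left(\frac{\mu^2L}{m}\right)^p .$$

**Remark.** The case $j=1$ is the spectral norm, and $\delta=N^{-3}$ gives the confidence level of Jin et al. The bound is uniform in $N$ and $\mu$. The logarithm disappears when $j$ is a small fixed fraction of $m/\mu^2$ and $\delta$ is fixed. We have not optimized the lower order term, which decays slowly.

The constant $p+1$ is optimal, for every $\mu\ge1$ and throughout the range $j=o(m)$.

**Theorem 7.** *Fix $p>1$, $c>0$ and $\mu\ge1$. Let $m\to\infty$ and $1\le j=o(m)$. Then*
$$\sup_K\frac{\mathrm E\,\lambda_j(R)}{N}=(p+1+o(1))\,c\left(\frac{\mu^2\ln(m/j)}{m}\right)^p,$$
*where the supremum is over kernel matrices of all orders $N\ge m$ that satisfy (1), have $K_{i,i}\le1$, and have coherence at most $\mu$.*

The proof of Theorem 6 rests on three results. The first is a general inequality for random vectors. Informally, suppose every direction with large variance is noticeably nonzero on a fraction $a$ of the data. Then about $de^{-am}$ directions are missed at most, as if a union bound over only $d$ directions were needed.

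**Theorem 8.** *Let $\|\psi\|^2\le D$, $0<\varepsilon\le1/100$ and $1/D\le a\le\varepsilon/4$. Suppose that*
$$\mathrm E\exp\big(-\varepsilon^{-3}a\langle g,\psi\rangle^2\big)\le1-a\quad\text{for all unit }g\text{ with }g^\top\Gamma g\ge\tfrac12-\varepsilon. \tag{5}$$
*If $m\ge120\,\varepsilon^{-7}D\ln(aD/\varepsilon)$, then $\mathrm E\,\nu(\lambda)\le9d\,e^{-(1-6\varepsilon)am}$.*

Condition (5) is of small-ball type, as in Koltchinskii and Mendelson (2015). The matrix Chernoff inequality has exponent at most $m/D$, whereas here $D$ is absent from the exponent. A similar principle for the Laplacian with Poisson obstacles, that a single empty region governs the bottom of the spectrum, goes back to Donsker and Varadhan (1975).

The second result verifies (5). It is an uncertainty principle: a function concentrated on a small set cannot put much weight on any one eigenvector. The idea of capping each coefficient and then filling the lowest frequencies first is due to Li and Yau (1983). We need a version for approximate supports.

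**Proposition 9.** *Let $0<\varepsilon\le1/100$, $k\in[N]$, $\lambda>0$ and $\lambda\ge(1+6\varepsilon)h_k$. Then (5) holds with $a=(1-\varepsilon)/(\mu^2k)$.*

*Proof.* Let $g$ be as in (5), and view $f=\langle g,\psi\rangle=\sum_{l\le r}f_l\phi_l$ as a function on $[N]$. Norms in this proof are $L_2$ norms. Since $f_l=g_l\sqrt{\sigma_l/(\sigma_l+\lambda)}$,
$$\|f\|^2=g^\top\Gamma g\ge\tfrac12-\varepsilon,\qquad \lambda\sum_lf_l^2/\sigma_l=1-\|f\|^2\le\tfrac12+\varepsilon. \tag{6}$$
Put $b=1-\exp(-\varepsilon^{-3}af^2)\in[0,1]$, and suppose for contradiction that $\mathrm Eb<a$. From $ye^{-2y}\le1-e^{-y}$ for $y\ge0$, we obtain
$$\|f(1-b)\|^2\le\varepsilon^3\,\mathrm Eb/a\le\varepsilon^3\le(\varepsilon/3)^2\|f\|^2 .$$
By the Cauchy–Schwarz inequality, for every $l$,
$$\langle fb,\phi_l\rangle^2\le\mu^2\|f\|^2\,\mathrm Eb^2\le\frac{1-\varepsilon}{k}\|f\|^2 .$$

Let $S_j=\sum_{l\le j}f_l^2/\|f\|^2$. For $0\le j\le k$, the triangle inequality gives $\sqrt{S_j}\le\sqrt{(1-\varepsilon)j/k}+\varepsilon/3$. Hence $S_j\le(1-\varepsilon)j/k+\varepsilon$, that is,
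$$1-S_j\ge(1-\varepsilon)(1-j/k).$$
Since $S_r=1$, this forces $r\ge k$. Summation by parts, with $\sigma_0^{-1}:=0$, gives
$$\frac{\sum_lf_l^2/\sigma_l}{\|f\|^2}\ge\sum_{j=1}^k(\sigma_j^{-1}-\sigma_{j-1}^{-1})(1-S_{j-1})\ge\frac{1-\varepsilon}{k}\sum_{j=1}^k\sigma_j^{-1}=\frac{1-\varepsilon}{h_k}.$$
Together with (6), this yields $\lambda\le\frac{1+2\varepsilon}{(1-2\varepsilon)(1-\varepsilon)}h_k<(1+6\varepsilon)h_k$, a contradiction. ∎

Combining the two results gives a bound for every spectrum.

**Theorem 10.** *There is $C_0\ge1$ with the following property. Let $0<\alpha<1$, let $k$ be an integer with $C_0/\alpha\le k\le N$, and let $m\ge C_0\alpha^{-9}\mu^2k$. If $\lambda>0$ and*
$$\lambda\ge(1+\alpha)h_k+\frac\alpha k\sum_{l>k}\sigma_l,$$
*then*
$$\mathrm E\,\nu(\lambda)\le k\exp\Big(-(1-\alpha)\frac{m}{\mu^2k}\Big).$$

*Proof.* We have $d\le k+\sum_{l>k}\sigma_l/\lambda\le2k/\alpha$. Take
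$$\varepsilon=\alpha/100,\qquad a=\frac{1-\varepsilon}{\mu^2k},\qquad D=2\mu^2k/\alpha,$$
so that $1\le aD\le2/\alpha$. Proposition 9 gives (5), and the other hypotheses of Theorem 8 hold if $C_0$ is large. Hence
$$\mathrm E\,\nu(\lambda)\le\frac{18k}{\alpha}\exp\Big(-(1-7\varepsilon)\frac m{\mu^2k}\Big).$$
Since $m/(\mu^2k)\ge C_0\alpha^{-9}$, replacing $7\varepsilon$ by $\alpha$ absorbs the factor $18/\alpha$. ∎

We can now prove the main result.

*Proof of Theorem 6.* Let
$$x=\frac m{\mu^2L},\qquad\alpha=\max\{(C_0/L)^{1/9},\,4C_0/x\},\qquad k=\lfloor(1-\alpha)x\rfloor.$$
For large $C$ we have $\alpha\le1/4$. Then $k\ge(1-2\alpha)x\ge C_0/\alpha$ and $m/(\mu^2k)\ge L\ge C_0\alpha^{-9}$. By (1),
$$h_k\le\frac{ck}{\sum_{l\le k}l^p}\le\frac{(p+1)c}{k^p},\qquad\frac1k\sum_{l>k}\sigma_l\le\frac{c}{(p-1)k^p}.$$
So Theorem 10 applies with $\lambda=(p+1+C_p\alpha)\,cx^{-p}$, and gives $\mathrm E\,\nu(\lambda)\le xe^{-L}=j\delta/L$. Markov's inequality completes the proof. ∎

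## 4 Application to Kernel Classification

Let $\ell$ be a convex $G$-Lipschitz loss, let $y_i\in\{-1,1\}$ be labels, and consider the objective
$$\mathcal L(f)=\frac\rho2\|f\|_{\mathcal H_\kappa}^2+\frac1N\sum_{i=1}^N\ell(y_if(\mathbf x_i))$$
on the reproducing kernel Hilbert space $\mathcal H_\kappa$. Jin et al. (2011) minimize $\mathcal L$ over the span $\mathcal H_a$ of the sampled kernel functions, which gives a classifier with at most $m$ support vectors. Sampling enters their analysis through the following inequality, for which we include a short proof.

**Proposition 11.** $\displaystyle\min_{\mathcal H_a}\mathcal L\le\min_{\mathcal H_\kappa}\mathcal L+\frac{G^2\|R\|_2}{2\rho N}$.

*Proof.* Let $P$ project onto $\mathcal H_a$, and let $h=f-Pf$. The functions $(I-P)\kappa(\mathbf x_i,\cdot)$ have Gram matrix $R$, so $\sum_ih(\mathbf x_i)^2\le\|R\|_2\|h\|_{\mathcal H_\kappa}^2$. Hence
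$$\mathcal L(Pf)-\mathcal L(f)\le G\sqrt{\|R\|_2/N}\,\|h\|_{\mathcal H_\kappa}-\frac\rho2\|h\|_{\mathcal H_\kappa}^2 .$$
Maximize the right side over $\|h\|_{\mathcal H_\kappa}$. ∎

Jin et al. take $\rho\asymp N^{-p/(p+1)}$ and make the extra term $O(\rho)$ by requiring $\|R\|_2=O(N\rho^2)$. Their bound achieves this with $N^{2p/(p^2-1)}$ support vectors. By Theorem 3, at any fixed confidence level,
$$m=O\big(N^{\frac{2q}{(p+1)(q-2)}}\big)$$
suffices under a moment bound alone. This is fewer when $q>2p$, and it is sublinear in $N$ when $q>2(p+1)/(p-1)$.

Under bounded coherence, Theorem 6 gives $\|R\|_2\le N\rho^2$ with probability tending to one for
$$m=(1+o(1))\,\frac2p\,\mu^2\Big(\frac{(p+1)c}{\rho^2}\Big)^{1/p}\ln\frac1\rho .$$
The order of this last count already follows from (2). For the squared loss, Rudi et al. (2015) obtain smaller counts by an analysis specific to that loss.

## 5 Conclusion

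For power law spectra and coherence $\mu$, we determined the worst-case error of the uniformly sampled Nyström method up to a factor $1+o(1)$. The result covers the spectral norm and each of the leading $o(m)$ eigenvalues of the residual. The constant $p+1$ is the limiting ratio between the harmonic mean of $1,2^{-p},\dots,k^{-p}$ and its last term. When only a $q$-th moment of the eigenvectors is bounded and $p(1-2/q)>1$, the optimal rate is $N/m^{p(1-2/q)}$. The correct size of the lower order term in (3) remains open.

## Appendix

### Proof of Theorem 2

We first construct an orthogonal $n\times n$ matrix $W$ with entries bounded by $\mu/\sqrt n$, whose first column $w$ has exactly $n'=\lceil n/\mu^2\rceil$ nonzero entries. Let $u_1,\dots,u_n$ be the columns of a normalized Hadamard matrix. If $\mu=1$, this matrix works.

If $\mu>1$, let $w$ have entries $\pm1/\sqrt{n'}$ on a fixed set of size $n'$ and zeros elsewhere. By Hoeffding's inequality and a union bound, the signs can be chosen so that $|\langle w,u_l\rangle|\le2\sqrt{\ln n/n}$ for all $l$. The reflection exchanging $u_1$ and $w$ maps $u_l$, for $l\ge2$, to
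$$u_l+\frac{\langle w,u_l\rangle}{1-\langle w,u_1\rangle}(u_1-w).$$
The entries of this vector have modulus $(1+o(1))/\sqrt n$, which is at most $\mu/\sqrt n$ for large $n$. Take the reflected vectors as the columns of $W$.

Let $U$ be a normalized Hadamard matrix of order $k$, and set
$$M=N\,U\,\mathrm{diag}(\sigma_1,\dots,\sigma_k)\,U^\top,\qquad K=ww^\top\otimes M .$$
The eigenvector matrix $W\otimes U$ has coherence at most $\mu$. The $k$ sets are $\mathrm{supp}(w)\times\{b\}$ for $b\in[k]$. Columns in the same set agree up to sign, and all other columns vanish.

Let $J\subseteq[k]$ index the $u$ missed sets. By the Schur complement formula, $R$ equals $ww^\top\otimes((M^{-1})_{J,J})^{-1}$, padded with zeros. Every diagonal entry of $M^{-1}$ equals $1/(Nh_k)$. Therefore
$$\frac{u-j+1}{\lambda_j(R)}\le\sum_{l=1}^u\frac1{\lambda_l(R)}=\frac{u}{Nh_k}.\qquad∎$$

### Proof of Theorem 4

Let $k$ be the least power of two with $k\ge(2m)^{1-2/q}/(\mu_q-1)^2$. Split $N=4mk$ indices into $k$ equal groups. Take a $\pm1$ Hadamard matrix of order $k$ whose first row consists of ones, and let $\chi_l$ be the function equal to its $(b,l)$ entry on group $b$. The $\chi_l$ are orthonormal. The function $\chi=k^{-1/2}\sum_l\chi_l$ equals $\sqrt k$ on the first group and zero elsewhere.

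Choose two indices in each group. Let $\xi$ take the values $\sqrt{2m}$ and $-\sqrt{2m}$ on each such pair, and zero elsewhere. Then $\|\xi\|_{L_2}=1$ and $\xi$ is orthogonal to every $\chi_l$. It follows that the functions
$$\phi_l=\chi_l+(\xi-\chi)/\sqrt k,\qquad l\le k,$$
are orthonormal, with $k^{-1/2}\sum_l\phi_l=\xi$. Since $|\chi_l-\chi/\sqrt k|\le1$,
$$\|\phi_l\|_{L_q}\le1+(2m)^{1/2-1/q}/\sqrt k\le\mu_q .$$

Set $K_{i,i'}=ck^{-p}\sum_{l\le k}\phi_l(i)\phi_l(i')$. Then (1) holds. Also $K_{i,i}\le ck^{-p}(2k+4m)$, which tends to zero because $p(1-2/q)>1$.

The support of $\xi$ is a fraction $1/(2m)$ of $[N]$, so the sample misses it with probability at least $1/2$. Since $K\xi=cNk^{-p}\xi$, on that event we have $K_b^\top\xi=0$ and $R\xi=K\xi$. Hence $\|R\|_2\ge cNk^{-p}$. ∎

### Proof of Theorem 7

*Upper bound.* Let $L_0=\ln(m/(\mu^2j))$, which tends to infinity and is asymptotic to $\ln(m/j)$. Apply Theorem 6 with $\delta=e^{-z}$ for $0\le z\le(p+1)\ln m$. Its lower order term is $o(1)$ uniformly in $z$ and $K$. Since $\lambda_j(R)\le cN$ always holds, integrating the tail gives
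$$\frac{\mathrm E\lambda_j(R)}N\le(p+1+o(1))\,c\Big(\frac{\mu^2}m\Big)^p\int_0^\infty(L_0+z)^pe^{-z}\,dz+\frac c{m^{p+1}} .$$
The integral is $(1+o(1))L_0^p$.

*Lower bound.* Fix $\alpha>0$ and let $L=\ln(m/j)$. Products of a power of $2$ and a power of $12$ are Hadamard orders. Ratios of consecutive such products tend to one, because $\ln12/\ln2$ is irrational. We can thus choose a Hadamard order $k\sim(1+\alpha)m/(\mu^2L)$.

Apply Theorem 2 with $n\ge m^3$ and $\sigma_l=c\max(l,\sqrt k)^{-p}$. Then (1) holds, and
$$K_{i,i}\le\mu^2\sum_l\sigma_l=O(k^{(1-p)/2})=o(1),\qquad h_k\sim(p+1)ck^{-p}.$$
Each of the $k$ sets contains a fraction $a\sim1/(\mu^2k)$ of the columns. For sampling with replacement, the number $u$ of missed sets satisfies
$$\frac{\mathrm Eu}{j}=\frac kj(1-a)^m=\exp\Big(\Big(1-\frac1{1+\alpha}+o(1)\Big)L\Big)\to\infty .$$
Also $\mathrm{Var}\,u\le\mathrm Eu$, since $1-2a\le(1-a)^2$. Hence $u/j\to\infty$ in probability. The same holds without replacement, because a repeated draw has probability at most $m^2/N\to0$.

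Theorem 2 now gives $\mathrm E\lambda_j(R)\ge(1-o(1))Nh_k$. Let $\alpha\to0$. ∎

### Proof of Theorem 8

Put $\beta=\varepsilon^{-4}$ and $H=I-2\Gamma$, so that $-I\preceq H\preceq I$. Define
$$X_t=H+\frac\beta m\sum_{i\le t}\psi_i\psi_i^\top,\qquad F_t(\theta)=\mathrm E\,\#\{\text{eigenvalues of }X_t\text{ that are}\le\theta\}.$$
The function $F_t(\theta)$ is nonincreasing in $t$. By Proposition 1, $\mathrm E\,\nu(\lambda)\le F_m(0)$.

Write $1_{X_t\le\theta}$ for the spectral projection, and put $\Pi_t=1_{X_t\le\varepsilon}$. Since $2\Gamma\succeq I-X_t$,
$$\tfrac13\,\mathrm{tr}\,1_{X_t\le\theta}\le\mathrm{tr}\big(\Gamma\,1_{X_t\le\theta}\big)\le d\qquad\text{for }\theta\le\varepsilon. \tag{7}$$

Steps 1 and 2 show that a fixed vector rarely has a noticeable component in the range of $\Pi_t$. Steps 3 and 4 show that new samples without such a component quickly remove the low eigenvalues.

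**Step 1: one direction.** Fix a unit vector $g$ and a set $J\subseteq[m]$ with $|J|\ge(1-2\varepsilon)m$. We claim that
$$\Pr\Big(g^\top Hg+\frac\beta m\sum_{i\in J}\langle g,\psi_i\rangle^2\le2\varepsilon\Big)\le e^{-(1-4\varepsilon)am}. \tag{8}$$
The event is empty unless $g^\top Hg\le2\varepsilon$, and in that case (5) applies to $g$. The event implies $\sum_{i\in J}\langle g,\psi_i\rangle^2\le2\varepsilon^4m$. By the exponential Markov inequality, its probability is at most $e^{2\varepsilon am}(1-a)^{|J|}$, which proves (8).

**Step 2: the component of a fixed vector.** Set
$$\gamma=\frac{\varepsilon}{10\beta D},\qquad n=\lfloor\varepsilon m\rfloor,\qquad\eta=2e^{-\gamma\varepsilon n},\qquad\pi_0=e^{-(1-5\varepsilon)am}.$$
Since $n\ge\varepsilon m/2$, the hypothesis on $m$ gives
$$\eta\le2(aD/\varepsilon)^{-6}\le\frac{\varepsilon^5}{4aD}. \tag{9}$$
We claim that for every fixed vector $v$ and every $t$ with $(1-\varepsilon)m\le t\le m$,
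$$\Pr\big(\|\Pi_tv\|^2>\eta\|v\|^2\big)\le\pi_0. \tag{10}$$
We search for a direction on which $X_t$ is small by running the stochastic power iteration of Oja (1982) on a small subsample. We then test that direction on the unused samples, as in sample compression arguments (Littlestone and Warmuth, 1986).

Assume $\|v\|=1$. Draw $i_1,\dots,i_n$ independently and uniformly from $[t]$, independently of the data. Let $\mathrm E'$ and $\Pr'$ refer to these indices only, with the data fixed. Define
$$B_j=\frac{\beta t}{m}\psi_{i_j}\psi_{i_j}^\top,\qquad Y_j=H-\varepsilon I+B_j,\qquad v_0=v,\qquad v_j=(I-\gamma Y_j)v_{j-1}.$$
Then $\mathrm E'Y_j=Y:=X_t-\varepsilon I$. Since $-2I\preceq Y_j\preceq(1+\beta D)I$ and $\gamma(1+\beta D)\le1$, we always have $\|v_j\|^2\le e^{4\gamma n}$.

From $Y_j^2\preceq8I+2\beta DB_j$ and $\mathrm E'B_j\preceq Y+2I$, together with $\beta D\ge8$, we get $\mathrm E'Y_j^2\preceq\beta D(5I+2Y)$. Hence
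$$\mathrm E'(I-\gamma Y_j)^2\preceq(1+\gamma\varepsilon/2)I-\gamma(2-\varepsilon/5)Y. \tag{11}$$
Let $\mathcal E_j$ be the event $v_j^\top X_tv_j<2\varepsilon\|v_j\|^2$. Outside $\mathcal E_j$ we have $v_j^\top Yv_j\ge\varepsilon\|v_j\|^2$, and $Y\succeq-2I$ holds always. So (11) gives
$$\mathrm E'\|v_{j+1}\|^2\le(1-\gamma\varepsilon)\,\mathrm E'\|v_j\|^2+5\gamma e^{4\gamma n}\,{\Pr}'(\mathcal E_j).$$
On the other hand, $\mathrm E'v_n=(I-\gamma Y)^nv$, and the eigenvalues of $I-\gamma Y$ on the range of $\Pi_t$ are at least one. Thus
$$\|\Pi_tv\|^2\le\|\mathrm E'v_n\|^2\le\mathrm E'\|v_n\|^2\le\frac\eta2+5\gamma e^{4\gamma n}\sum_{j<n}{\Pr}'(\mathcal E_j). \tag{12}$$

To bound the unconditional probability of $\mathcal E_j$, condition on $i_1,\dots,i_j$ and on the vectors $\psi_{i_1},\dots,\psi_{i_j}$. This fixes $v_j$. The vectors indexed by $J=[t]\setminus\{i_1,\dots,i_j\}$ remain independent copies of $\psi$, and $|J|\ge(1-2\varepsilon)m$. Dropping the terms outside $J$ only decreases $v_j^\top X_tv_j$. Hence (8) gives $\Pr(\mathcal E_j)\le e^{-(1-4\varepsilon)am}$.

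Markov's inequality applied to the last term of (12) now yields
$$\Pr(\|\Pi_tv\|^2>\eta)\le e^{\gamma\varepsilon n}\cdot5\gamma n\,e^{4\gamma n}\,e^{-(1-4\varepsilon)am}\le e^{10\gamma n}e^{-(1-4\varepsilon)am}.$$
Since $10\gamma n\le\varepsilon m/D\le\varepsilon am$, claim (10) follows.

**Step 3: the effect of one sample.** We follow a trace potential through rank-one updates, in the spirit of Batson et al. (2012) and Srivastava and Vershynin (2013). Let $(1-\varepsilon)m\le t<m$ and $\theta\le\varepsilon/2$. Put
$$w=\sqrt{\beta/m}\;\psi_{t+1},\qquad\zeta=\eta\beta D/m.$$
Then $X_{t+1}=X_t+ww^\top$ and $\|w\|^2\le\beta D/m\le\varepsilon/2$. With $P=1_{X_{t+1}\le\theta}$, the decrease of the potential is
$$\begin{aligned}\Delta&:=\mathrm{tr}(\theta I-X_t)_+-\mathrm{tr}(\theta I-X_{t+1})_+\\&=\mathrm{tr}\big[(I-P)(\theta I-X_t)_+\big]+\mathrm{tr}\big[P(X_t-\theta I)_+\big]+\|Pw\|^2 .\end{aligned}$$
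Call these three nonnegative terms $\Delta_1,\Delta_2,\Delta_3$. Let
$$w_0=1_{X_t\le\theta-\zeta}\,w,\qquad w_1=\Pi_tw,\qquad w_2=w-w_1 .$$

Suppose that $w_0\ne0$ and $\|w_1\|^2\le\eta\|w\|^2$, so that $\|w_1\|^2\le\zeta$. Let $z=w_0/\|w_0\|$. We have
$$(\theta I-X_t)_+\succeq\zeta zz^\top,\qquad(X_t-\theta I)_+\succeq\tfrac\varepsilon2(I-\Pi_t)\succeq w_2w_2^\top .$$
Therefore $\Delta_1\ge\zeta\|(I-P)z\|^2$ and $\Delta_2\ge\|Pw_2\|^2$. It follows that
$$\|w_0\|=\langle z,w_1\rangle=\langle(I-P)z,w_1\rangle-\langle z,Pw_2\rangle+\langle z,Pw\rangle\le\sqrt{\Delta_1}+\sqrt{\Delta_2}+\sqrt{\Delta_3}\le\sqrt{3\Delta}.$$
Since $\Delta\ge0$ and $\|w_0\|\le\|w\|$, in all cases
$$3\Delta\ge\|w_0\|^2-\|w\|^2\,1\{\|\Pi_tw\|^2>\eta\|w\|^2\}.$$

The vector $w$ is independent of $X_t$. By (7), the first term on the right has expectation at least $\frac{\beta}{3m}F_t(\theta-\zeta)$. By (10), applied conditionally on $w$, the subtracted term has expectation at most $\frac\beta md\pi_0$. Hence
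$$\mathrm E\Delta\ge\frac{\beta}{9m}\big(F_t(\theta-\zeta)-3d\pi_0\big). \tag{13}$$

**Step 4: iteration.** Let
$$T=\lceil am\rceil,\qquad\tau=\lfloor\varepsilon m/T\rfloor,\qquad s=\varepsilon am,\qquad t_i=m-(T-i)\tau\quad(0\le i\le T).$$
Then $T\le2am$ and $t_0\ge(1-\varepsilon)m$. The assumption $a\le\varepsilon/4$ gives $\tau\ge\varepsilon/(4a)$. By (9),
$$s\zeta\le T\zeta\le2aD\beta\eta\le\varepsilon/2 .$$

Note that $\mathrm E\,\mathrm{tr}(\theta I-X_t)_+=\int_{-1}^\theta F_t(x)\,dx$ for $\theta\ge-1$. Apply (13) at level $\theta+\zeta$ and sum over $t_i\le t<t_{i+1}$. The potential is nonnegative and $F_t$ is nonincreasing in $t$, so
$$F_{t_{i+1}}(\theta)\le3d\pi_0+\frac{9m}{\beta\tau}\int_{-1}^{\theta+\zeta}F_{t_i}(x)\,dx\qquad\text{for }-1\le\theta\le\frac\varepsilon2-\zeta. \tag{14}$$
Define
$$A_i=\sup\big\{e^{-s(\theta+1)}F_{t_i}(\theta):\ -1\le\theta\le\varepsilon/2-i\zeta\big\}.$$
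By (7), $A_0\le3d$. By (14),
$$A_{i+1}\le3d\pi_0+\frac{9m\,e^{s\zeta}}{\beta\tau s}A_i\le3d\pi_0+36e\,\varepsilon^2A_i\le3d\pi_0+A_i/e .$$
Consequently $A_T\le3de^{-T}+6d\pi_0\le9d\pi_0$. Since $T\zeta\le\varepsilon/2$, the value $\theta=0$ is admissible in $A_T$. We conclude that
$$\mathrm E\,\nu(\lambda)\le F_m(0)\le e^sA_T\le9d\,e^{-(1-6\varepsilon)am}.\qquad∎$$
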